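\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[left=3cm,top=3.5cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The number of martingales in dual representations\\
for general multiple stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

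\begin{abstract}
\noindent We ask how many martingales the dual representation of a discrete time
multiple stopping problem needs when the payoff is a continuous, strictly
increasing function $\Phi$ of $L$ bounded prices, one for each exercise right.
The martingales may be combined with adapted weights, and we count them in the
worst case over filtrations and price processes. For the additive-multiplicative
payoffs of Bender, Schoenmakers and Zhang, $L$ martingales suffice. We prove that
for every other $\Phi$ the number grows at least linearly in the horizon $T$.
If $\Phi$ is real analytic with positive partial derivatives, its exact order is
$T^\kappa$ for an explicit integer $\kappa$. If moreover $\kappa\ge1$, a duality
gap of $\eps$ over all horizons requires at least order $\eps^{-(d+1)/4}$
martingales and is achieved with $\eps^{-d/2}$ up to logarithmic factors, where
$d\ge1$ is a second explicit integer. For an analytic utility of the sum of the
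prices which has positive derivative and is neither linear nor exponential, we
find $\kappa=L-1$ and $d=1$.
\end{abstract}

\section{Introduction}

Upper price bounds for options with early exercise are commonly obtained from the
martingale duality of \citet{Rogers} and \citet{HK}, which goes back to
\citet{DK}. The holder is allowed to see the future but is charged a martingale,
and the right martingale removes the advantage entirely. For contracts with $L$
exercise rights, \citet{MH} dualized the marginal value of a right, and
\citet{AH} and \citet{BenderVol} added volume constraints. \citet{Schoen} showed
that $L$ martingales represent the price itself when the payoffs of the rights
add up, and \citet{BenderCont} treated refraction periods.

\citet{KQR} allowed the payoff to be an arbitrary function of the exercise dates.
The dual representation of this general problem is due to \citet{BSZ}. It uses
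one martingale for each exercise history, hence order $T^{L-1}$ martingales for
a horizon $T$. These authors stress the need to identify problems for which a
much smaller family will do, and they found one such class. For payoffs which
are functions of the prices $z_1,\dots,z_L$ at the exercise dates, it reads
\begin{equation}\label{eq:AM}
\Phi(z_1,\dots,z_L)=\sum_{k=1}^L U^k(z_k)\prod_{l=1}^{k-1}V^l(z_l),
\qquad V^l>0 .
\end{equation}
It includes sums and exponential utilities of sums.

Dual representations are now available for general control problems
\citep{BSS,GHW} and for multiple stopping under model uncertainty \citep{LSSS}.
Small families of penalties have also been studied. \citet{BS} prove that linear
penalties can be tight for convex dynamic programs, an assumption which excludes
indivisible rights. \citet{DBL} restrict the multipliers of multistage integer
programs to a finite basis and accept a gap. \citet{CG} and \citet{CCG} bound a
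different resource, the number of simulations, for single stopping and for
additive payoffs. We know of no published result which shows that the large
family of \citet{BSZ} cannot be compressed, or which describes the payoffs for
which it can.

The present paper gives such a description for continuous, strictly increasing
functions $\Phi$ of $L$ bounded price processes, one for each right. We count
martingales in the worst case over filtrations and prices, and we prove the
following.
\begin{enumerate}
\item The class \eqref{eq:AM} is the only one in which the count stays bounded.
Every other $\Phi$ needs at least $T-2$ martingales for an exact representation,
and at least order $\eps^{-1/2}$ for a gap of $\eps$ over all horizons
(Theorem~\ref{thm:char}).
\item If $\Phi$ is real analytic with positive partial derivatives, the count
for an exact representation has order $T^\kappa$. Here $\kappa$ is the largest
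number of past prices which influence the holder's preferences over the
remaining prices (Theorem~\ref{thm:exact}).
\item For such $\Phi$ outside \eqref{eq:AM}, the count for a gap of $\eps$ over
all horizons lies between $\eps^{-(d+1)/4}$ and $\eps^{-d/2}$, up to constants
and a logarithmic factor. Here $d$ is the dimension of the family of these
preferences (Theorem~\ref{thm:approx}). The two exponents agree for $d=1$. For
$d\ge2$ they differ by a factor less than two, and we do not determine the exact
one.
\end{enumerate}
These three results impose no constraint on the exercise dates other than their
order. We also treat a swing option with a single price process, unit volume and
refraction period $\delta\ge2$. There, $L\delta$ martingales suffice for linear
and exponential utility, whereas every other analytic utility with positive
derivative needs at least $\delta^{L-1}-1$ in some market
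(Corollary~\ref{cor:swing}).

The difficulty in the lower bounds is that an optimal penalty is far from unique,
since it has slack on every suboptimal history. We therefore construct markets in
which a whole grid of histories is optimal. This is done by choosing the law of a
later decision so that its option value cancels the curvature of $\Phi$. The
algebraic description of \eqref{eq:AM} that we use is known in decision theory as
a consequence of utility independence \citep[Chapter~9]{KR}. Our quantitative
lower bound combines the basis of \citet{Lewis} with an operator norm estimate,
in the spirit of \citet{Forster}. The upper bound uses the counting argument of
\citet{Dudley} and random nets as in \citet{HW}.

The paper is organized as follows. Section~\ref{sec:general} defines the
martingale count. Section~\ref{sec:AM} develops the tools for lower bounds and
characterizes the class \eqref{eq:AM}. Section~\ref{sec:analytic} contains the
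exact and the approximate counts for analytic payoffs. Section~\ref{sec:swing}
applies them to swing options under expected utility.

\section{General multiple stopping problem and martingale count}\label{sec:general}

Fix $L\ge2$. Throughout, $\Phi:[0,1]^L\to\R$ is continuous and strictly
increasing in each variable. A \emph{market} with horizon $T\ge1$ consists of a
filtration $(\cF_t)_{0\le t\le T}$ with trivial $\cF_0$ and adapted processes
$Z^1,\dots,Z^L$ with values in $[0,1]$. We write $\E_t=\E[\,\cdot\mid\cF_t]$.
For dates $0\le j_1\le\dots\le j_L\le T$ put
\[
X_j=\Phi(Z^1_{j_1},\dots,Z^L_{j_L}),\qquad Y^*=\sup_\tau \E X_\tau ,
\]
where the supremum runs over all \emph{strategies}, that is, ordered $L$-tuples
of stopping times. A cemetery time, if one is wanted, is the date $T$.

The vector $j^t=(j_k\wedge(t+1))_{k\le L}$ records the exercise decisions up to
and including date $t$. A \emph{penalty with $m$ martingales} is a family
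\begin{equation}\label{eq:penalty}
P_j=\sum_{t=0}^{T-1}H_t(j^t)\cdot(M_{t+1}-M_t),
\end{equation}
where $M$ is an $\R^m$-valued martingale and each $H_t(j^t)$ is a bounded
$\cF_t$-measurable vector. Since $\E P_\tau=0$ for every strategy, the \emph{gap}
\[
\E\max_j\,(X_j-P_j)-Y^*
\]
is nonnegative. For $\eps\ge0$, let $m_\Phi(T,\eps)$ be the least $m$ such that
every market with horizon $T$ has a penalty with $m$ martingales and gap at most
$\eps$. Put
\[
m_\Phi(\eps)=\sup_T m_\Phi(T,\eps).
\]

\begin{remark}
In financial terms, the seller may design $m$ hedging instruments and rebalance
them in response to both the market and the holder. The penalties in Theorems~3
and~11 of \citet{BSZ} have the form \eqref{eq:penalty}. Our lower bounds do not
assume that $M$ comes from a Doob decomposition. They cannot hold in every
market, because on a binomial tree one martingale spans all others.
\end{remark}

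For $0\le k\le L$ and past prices $h\in[0,1]^k$ define
\[
Y^k_t(h)=\esssup_{t\le\tau_{k+1}\le\dots\le\tau_L}
\E_t\,\Phi(h,Z^{k+1}_{\tau_{k+1}},\dots,Z^L_{\tau_L}),
\]
so that $Y^L_t=\Phi$ and $Y^0_0=Y^*$. These variables and their conditional
expectations inherit the modulus of continuity of $\Phi$, and we use versions
which are continuous in $h$. By the reduction principle
\citep[Proposition~1]{BSZ}, for $k<L$ the process $Y^k(h)$ is the Snell envelope
of $Y^{k+1}_t(h,Z^{k+1}_t)$. In particular it is a supermartingale which
dominates that process. With $j_0=0$ and $\bz^k_j=(Z^1_{j_1},\dots,Z^k_{j_k})$,
telescoping gives
\begin{equation}\label{eq:tele}
X_j\le Y^*+\sum_{k=0}^{L-1}\Big(Y^k_{j_{k+1}}(\bz^k_j)-Y^k_{j_k}(\bz^k_j)\Big).
\end{equation}

An increasing affine transformation of the payoff does not change the holder's
decisions. We remove this freedom as follows. For $0\le k<L$ write the argument
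of $\Phi$ as $(h,b)\in[0,1]^k\times[0,1]^{L-k}$, and put
\[
A_k(h)=\Phi(h,\mathbf 0),\qquad B_k(h)=\Phi(h,\mathbf 1)-\Phi(h,\mathbf 0)>0,
\qquad \Psi_k(h,b)=\frac{\Phi(h,b)-A_k(h)}{B_k(h)} .
\]
The function $\Psi_k(h,\cdot)$ describes the holder's preferences after $k$
exercises. Define
\begin{equation}\label{eq:kappa}
S_k=\{i\le k:\ \Psi_k\text{ depends on }h_i\},\qquad
\kappa=\max_{0\le k<L}|S_k| .
\end{equation}
We have $Y^k_t=A_k+B_kW^k_t$, where $W^k_t$ is defined like $Y^k_t$ with
$\Psi_k$ in place of $\Phi$. Thus $W^k_t(h)$ depends on $h$ only through
$\Psi_k(h,\cdot)$. We write $\overline W^k_t=\E_tW^k_{t+1}\le W^k_t$.

\begin{proposition}\label{prop:upper}
We have $m_\Phi(T,0)\le LT^\kappa$.
\end{proposition}

\begin{proof}
Take the Doob penalty of \citet[Theorem~3]{BSZ},
\begin{equation}\label{eq:doob}
P_j=\sum_{k=0}^{L-1}\ \sum_{t=j_k}^{j_{k+1}-1}
B_k(\bz^k_j)\,\big(W^k_{t+1}-\overline W^k_t\big)(\bz^k_j).
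\end{equation}
Its $k$th term dominates the $k$th term of the sum in \eqref{eq:tele}, so the gap
is zero. The vector $j^t$ determines whether $j_k\le t<j_{k+1}$, and in that case
it determines $j_1,\dots,j_k$. The increment
$(W^k_{t+1}-\overline W^k_t)(\bz^k_j)$ depends on $j$ only through
$(j_i)_{i\in S_k}\in\{0,\dots,T-1\}^{S_k}$. So one martingale suffices for each
$k$ and each such tuple, started at the latest date in the tuple (at $0$ if the
tuple is empty).
\end{proof}

\section{Payoffs with additive and multiplicative structure}\label{sec:AM}

Call $\Phi$ \emph{additive-multiplicative} if it has the form \eqref{eq:AM} with
continuous $U^k$ and continuous $V^l>0$. This section proves the following
converse to the collapse of the martingale family found by \citet{BSZ}.

\begin{theorem}[\textbf{Characterization}]\label{thm:char}
Let $\Phi$ be continuous and strictly increasing in each variable.

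\textbf{(i)} If $\Phi$ is additive-multiplicative, then $m_\Phi(T,0)\le L$ for
all $T$.

\textbf{(ii)} Otherwise $m_\Phi(T,0)\ge T-2$ for all $T$, and there is $c>0$ such
that $m_\Phi(\eps)\ge c\,\eps^{-1/2}$ for all small $\eps>0$.
\end{theorem}

We begin with the algebraic fact mentioned in the introduction.

\begin{proposition}\label{prop:algebra}
The payoff $\Phi$ is additive-multiplicative if and only if $\kappa=0$.
\end{proposition}

\begin{proof}
Under \eqref{eq:AM}, the functions $\Phi(h,\cdot)$, $h\in[0,1]^k$, are increasing
affine transformations of one another. So $\Psi_k$ does not depend on $h$.

Conversely, suppose that $\Phi(h,b)=A_k(h)+B_k(h)\Psi_k(b)$ for all $k$. Put
$U^1=A_1$ and $V^1=B_1$. For $2\le k<L$, equate the representations for $k-1$
and $k$ at $z_1=\dots=z_{k-1}=0$. This gives
$\Psi_{k-1}(z_k,b)=U^k(z_k)+V^k(z_k)\Psi_k(b)$ with continuous $U^k$ and
$V^k>0$. Substituting successively and putting $U^L=\Psi_{L-1}$ yields
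\eqref{eq:AM}.
\end{proof}

\subsection{Lower bounds based on test markets}\label{sec:test}

Our aim here is to reduce lower bounds on $m_\Phi$ to a problem of linear
approximation. Fix $1\le k<L$. For a finitely supported signed measure $\mu$ on
$[0,1]^{L-k}$ write $\Phi_\mu(h)=\int\Phi(h,b)\,\mu(db)$, and for a point $a$
write $\Phi_a=\Phi(\cdot,a)$. For $a\in(0,1)^{L-k}$ let
\[
O(a)=\{b\in(0,1)^{L-k}:\ b_l<a_l\text{ for all }l\ge2\}.
\]
An \emph{offer} is a pair $(a,\mu)$, where $\mu$ is a finitely supported
probability on $O(a)$. It represents a choice between the sure prices $a$ and the
lottery $\mu$. Its \emph{value} is the function $\max(\Phi_a,\Phi_\mu)$.

In a \emph{random offer}, $a$ and a finite subset of $O(a)$ are fixed, and the
weights of $\mu$ on this subset depend measurably on a random parameter $\theta$
with law $\pi$. We write $v(h,\theta)$ for its value and put
$\bar v(h)=\int v(h,\theta)\,\pi(d\theta)$.

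Let $S\subset\{1,\dots,k\}$ have $r\ge1$ elements. A \emph{price map} is a map
$h:[-1,1]^S\to[0,1]^k$ such that $h_i(y)$ is a continuous function of $y_i$ for
$i\in S$ and is constant for $i\notin S$. A function of $y$ is
\emph{multi-affine} if it is affine in each $y_i$ separately.

\begin{proposition}[\textbf{Test market}]\label{prop:test}
Let a random offer and a price map be given.

\textbf{(i)} For $i\in S$ let $\Gamma_i\subset[0,1]$ have $n\ge1$ elements.
Suppose that $\bar v\circ h$ agrees with a multi-affine function $F$ on
$\prod_{i\in S}(\Gamma_i\cup\{-1\})$. Then for $T\ge rn+1$ and $\eps\ge0$ there
is a subspace $\cV\subset L^1(\pi)$, containing the constants, with
\[
\dim\cV\le m_\Phi(T,\eps)+2,\qquad
\dist\big(v(h(y),\cdot),\cV\big)\le 2^r\eps
\quad\text{for all }y\in\textstyle\prod_{i\in S}\Gamma_i .
\]

\textbf{(ii)} Suppose that $\bar v\circ h$ is multi-affine on $[-1,1]^S$. Then
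for $\eps>0$ there is such a subspace with $\dim\cV\le m_\Phi(\eps)+2$ and with
distance at most $2^{r+1}\eps$ for all $y\in[0,1]^S$.
\end{proposition}

\begin{proof}
Part (ii) follows from (i) by taking fine grids, since $v(h(y),\theta)$ is
continuous in $y$ uniformly in $\theta$. We prove (i).

\emph{Step 1: the market.} Put $t_0=rn-1$. Each right $i$ gets a window of dates
$[\alpha_i,\beta_i]$. The windows of the rights in $S$ are the $r$ successive
blocks of length $n$ in $\{0,\dots,t_0\}$. A right $i\le k$ outside $S$ gets the
single date $\beta_{i-1}$, where $\beta_0=0$. Each right $i>k$ gets the window
$\{t_0+1,t_0+2\}$. Both $\alpha_i$ and $\beta_i$ are nondecreasing in $i$. Outside
its window, $Z^i$ is zero.

For $i\in S$ write $\Gamma_i=\{\gamma_1<\dots<\gamma_n\}$. During window $i$, a
process $\xi^i$ starts at $\gamma_1$. From $\gamma_s$ it moves to $\gamma_{s+1}$
with probability $(1+\gamma_s)/(1+\gamma_{s+1})$, and otherwise it falls to $-1$
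and stays there. It is a martingale, and it reaches $\gamma_n$ with probability at
least $1/2$. These processes are independent. In window $i\le k$ the price is
$h_i(\xi^i)$ if $i\in S$, and the constant $h_i$ otherwise.

At date $t_0+1$ the parameter $\theta$ is revealed, independently of the past,
and $(Z^{k+1},\dots,Z^L)=a$. At date $t_0+2$ this price vector is drawn from the
lottery belonging to $\theta$. The filtration contains no further information.

\emph{Step 2: optimal strategies.} Replacing each $\tau_i$ by
$(\tau_i\vee\alpha_i)\wedge\beta_i$ preserves the order and lowers no price. So we
may restrict ourselves to strategies which exercise within the windows. Let $y$
be the vector of the values of the $\xi^i$ at exercise. By the definition of
$O(a)$, exercising some but not all of the last $L-k$ rights at $t_0+1$ is no
better than exercising all of them. Hence
\begin{equation}\label{eq:final}
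\E_{t_0+1}X_\tau\le v(h(y),\theta),
\end{equation}
with equality if the better of the two dates is chosen. It follows that
$\E X_\tau\le\E F(y)$.

Apply optional stopping in the windows of $S$, beginning with the last one. As
$F$ is multi-affine, $\E F(y)$ is the value of $F$ at the starting points of the
$\xi^i$, whatever the strategy. So \emph{every} deterministic choice of dates
within the first $k$ windows, followed by the better final decision, is optimal.

\emph{Step 3: the penalty.} Let $P$ be a penalty with $m=m_\Phi(T,\eps)$
martingales and gap at most $\eps$, and put $R=\max_j(X_j-P_j)$. For an optimal
$\tau$, the variable $\Delta_\tau=R-X_\tau+P_\tau$ is nonnegative and has mean at
most $\eps$. Moreover,
\[
\E_{t_0+1}X_\tau=\E_{t_0+1}R+\sum_{t\le t_0}H_t(\tau^t)\cdot(M_{t+1}-M_t)
-\E_{t_0+1}\Delta_\tau .
\]
Let $G$ be the event that no $\xi^i$ falls. It is an atom of $\cF_{t_0}$ and has
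probability at least $2^{-r}$. On $G$, integrable $\cF_{t_0+1}$-measurable
variables are elements of $L^1(\pi)$. The terms with $t<t_0$ and the vector
$H_{t_0}(\tau^{t_0})$ are constant there. Let $\cV$ be spanned by $1$,
$\E_{t_0+1}R$ and the components of $M_{t_0+1}-M_{t_0}$, all restricted to $G$.
Then $\E_{t_0+1}X_\tau$ is within $\E[\Delta_\tau\mid G]\le2^r\eps$ of $\cV$.

On $G$, each $y\in\prod_i\Gamma_i$ is obtained by a deterministic choice of dates.
The corresponding optimal strategy has equality in \eqref{eq:final}, which proves
the claim.
\end{proof}

We shall use the following family of offers three times. Let $h^0\in[0,1]^k$ and
$b^*\in(0,1)^{L-k}$ be given, and put $\phi=\Phi(h^0,\cdot)$. There is a point $a$
with $\phi(a)=\phi(b^*)$ and $b^*\in O(a)$. Indeed, take $a=b^*$ if $L-k=1$.
Otherwise raise the coordinates $l\ge2$ of $b^*$ slightly and lower the first one
to compensate.

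Let $\cB$ be any finite subset of the open set $O(a)$ which contains two points
$b^-<b^*<b^+$, the inequalities holding in every coordinate. Since
$\phi(b^-)<\phi(a)<\phi(b^+)$, there is a probability $\mu$ on $\cB$ with strictly
positive weights and $\int\phi\,d\mu=\phi(a)$. Put
\[
\cD=\{\Phi_\sigma:\ \sigma\text{ a signed measure on $\cB$ of total mass }0\},
\qquad D=\Phi_\mu-\Phi_a,\qquad f=\Phi_{b^+}-\Phi_{b^-} .
\]
Then $\cD$ is a finite-dimensional space, $D(h^0)=0$, $f\in\cD$ and $\min f>0$.
As $\mu+\sigma$ is a probability for small $\sigma$ of mass zero,
\begin{equation}\label{eq:offers}
\Phi_a+(D+g)^+\quad\text{is the value of an offer for every small }g\in\cD .
\end{equation}
For the same reason we may replace $D$ by $D+g$, for any small $g\in\cD$ with
$g(h^0)=0$. Finally, if functions $1,\phi,\phi_1,\dots,\phi_p$ are linearly
independent on $\cB$, then the integrals of $\phi,\phi_1,\dots,\phi_p$ against a
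signed measure of mass zero on $\cB$ can be prescribed freely.

\subsection{Lower bounds based on ridge functions}

The offers \eqref{eq:offers} will lead to the functions
\[
r_x(s,t)=(x_1+s\cdot x'-t)^+,\qquad
x=(x_1,x')\in\R\times\R^{d-1},\quad (s,t)\in\R^{d-1}\times\R .
\]
For $d=1$ the variables $s$ and $x'$, and integration over them, are omitted.

\begin{proposition}\label{prop:ridge}
Let $d\ge1$, $\rho,\eta>0$ and $\Theta=[-\rho,\rho]^{d-1}\times[-\eta,\eta]$. Let
$\cU\subset\R^d$ be open and nonempty, with $|x_1+s\cdot x'|<\eta$ for all
$x\in\cU$ and $s\in[-\rho,\rho]^{d-1}$. There is $c>0$ such that, for all small
$\eps>0$, every subspace $\cV\subset L^1(\Theta)$ with
$\sup_{x\in\cU}\dist(r_x,\cV)\le\eps$ satisfies $\dim\cV\ge c\,\eps^{-(d+1)/4}$.
\end{proposition}

\begin{proof}
Constants depend only on $d,\rho,\eta$ and $\cU$. We may assume that
$1\le m=\dim\cV<\infty$.

\emph{Step 1: a basis.} Following \citet{Lewis}, there is a basis
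$e=(e_1,\dots,e_m)$ of $\cV$ with
\begin{equation}\label{eq:lewis}
\int_\Theta|e|\le m,\qquad |a|\le\|a\cdot e\|_1\quad\text{for all }a\in\R^m,
\end{equation}
where $|\cdot|$ is the Euclidean norm. To see this, maximize the absolute
determinant of $e$, relative to a fixed basis, under the first constraint. For a
unit vector $a$ and $u>0$, compare $e$ with a rescaling of $e+u(a\cdot e)a$. This
gives $1+u\le(1+u\|a\cdot e\|_1/m)^m$, and $u\downarrow0$ gives the second
inequality.

\emph{Step 2: second differences.} Fix a closed cube $Q\subset\cU$. For small
$\beta>0$ and $x\in Q$ put
\[
u_x=\frac{r_{(x_1+\beta,x')}-2r_x+r_{(x_1-\beta,x')}}{\beta^2}
=\frac1\beta\,\Lambda\Big(\frac{x_1+s\cdot x'-t}{\beta}\Big),
\qquad \Lambda(z)=(1-|z|)^+ .
\]
Then $\|u_x\|_1=(2\rho)^{d-1}$ and $\dist(u_x,\cV)\le4\eps/\beta^2$. By continuity
in $x$, there is a piecewise constant map $a:Q\to\R^m$ with
$\|u_x-a(x)\cdot e\|_1\le5\eps/\beta^2$.

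\emph{Step 3: test functions.} Since $\Lambda$ is not a polynomial on $[-1,1]$,
there is a bounded $\varphi$ supported in $[-1,1]$ with $\int\varphi\Lambda=1$
and $\int z^i\varphi(z)\,dz=0$ for $0\le i<d$. Its Fourier transform satisfies
$|\hat\varphi(\lambda)|\le C\min(1,|\lambda|^d)\le C|\lambda|^{(d-1)/2}$. Put
\[
\chi_x(s,t)=\varphi\Big(\frac{x_1+s\cdot x'-t}{\beta}\Big),\qquad
\mathcal Tg=\int_Q g(x)\chi_x\,dx\quad\text{for }g\in L^2(Q).
\]
The Fourier transform of $\mathcal Tg$ in $t$ is
$\beta\hat\varphi(-\beta\lambda)\hat g(\lambda,\lambda s)$. Plancherel's theorem
and the substitution $\zeta=\lambda s$ give
\begin{equation}\label{eq:op}
\|\mathcal Tg\|_2^2\le C\iint\beta^2|\hat\varphi(-\beta\lambda)|^2|\lambda|^{1-d}
|\hat g(\lambda,\zeta)|^2\,d\zeta\,d\lambda\le C\beta^{d+1}\|g\|_2^2 .
\end{equation}

\emph{Step 4: comparison.} We have
$\int_Q\int_\Theta u_x\chi_x=|Q|(2\rho)^{d-1}=:3c_0$. Integrating in $x_1$ first
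shows that $\int_Qu_x|\chi_x|\,dx\le C$ at every point of $\Theta$. Let
$\Theta_0=\{|e|\le Km\}$. By \eqref{eq:lewis} its complement has measure at most
$1/K$. Hence $\int_Q\int_{\Theta_0}u_x\chi_x\ge2c_0$ for a large constant $K$.

Define $\beta$ by $5\|\varphi\|_\infty\eps/\beta^2=c_0$. Then $|a(x)|\le C$ by
\eqref{eq:lewis}, and
\[
c_0\le\int_Q\int_{\Theta_0}(a(x)\cdot e)\chi_x
=\sum_{i=1}^m\int_{\Theta_0}e_i\,\mathcal Ta_i
\le\Big(\int_{\Theta_0}|e|^2\Big)^{1/2}
\Big(\sum_{i=1}^m\|\mathcal Ta_i\|_2^2\Big)^{1/2}
\le Cm\beta^{(d+1)/2}.
\]
The last step uses $\int_{\Theta_0}|e|^2\le Km^2$ and \eqref{eq:op}. As $\beta$ is
a constant multiple of $\eps^{1/2}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Part (i) follows from Propositions~\ref{prop:upper} and~\ref{prop:algebra}.

In case (ii) we have $\kappa\ge1$. So there are $k$ and points
$h^0,h^1\in[0,1]^k$, differing only in one coordinate $i$, such that
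$\phi_1=\Phi(h^1,\cdot)$ is not an affine function of $\phi=\Phi(h^0,\cdot)$.
There is an interior point $b^*$ such that $1,\phi,\phi_1$ are linearly
independent on each of its neighbourhoods. Otherwise $\phi_1=c_1+c_2\phi$ near
every interior point. The coefficients are unique because $\phi$ is strictly
increasing. They would thus be locally constant and hence constant, a
contradiction.

In the construction of \eqref{eq:offers}, choose $\cB$ so that $1,\phi,\phi_1$ are
independent on $\cB$. After perturbing $D$ we have $D(h^0)=0\ne D(h^1)$. Put
$x=D/f$. Let $t$ be uniform on $[-\rho,\rho]$ with $\rho$ small, and take $g=-tf$.
This is a random offer with
\begin{equation}\label{eq:v1}
v(h,t)=\Phi_a(h)+f(h)\,(x(h)-t)^+ .
\end{equation}

The open segment from $h^0$ to $h^1$ contains a closed subsegment on which
$|x|<\rho$ and $x$ is not constant. The value of an offer is strictly increasing
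in $h_i$, so $\bar v$ is a continuous coordinate on the segment. Cut the
subsegment into short pieces, choose one on which $x$ is not constant, and rescale
it affinely to $[0,1]$ in this coordinate. If the pieces are short enough, the
parametrization extends to $[-1,1]$. We obtain a price map with $S=\{i\}$ for
which $\bar v\circ h$ is affine and $x(h([0,1]))$ is a nondegenerate interval in
$(-\rho,\rho)$.

For $T\ge2$ let $\Gamma_i$ consist of $T-1$ points with distinct values of
$x\circ h$. The corresponding functions $v(h(y),\cdot)$ have distinct kinks.
Together with $1$ they span a space of dimension $T$. By
Proposition~\ref{prop:test}(i), $T\le m_\Phi(T,0)+2$.

For the second claim apply Proposition~\ref{prop:test}(ii). Since $\cV$ contains
the constants and $\min f>0$, each $r_x$ with $x\in x(h([0,1]))$ is within $C\eps$
of $\cV$. Proposition~\ref{prop:ridge} with $d=1$ completes the proof.
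\end{proof}

\section{Analytic payoffs}\label{sec:analytic}

We now determine how fast the count grows outside the class \eqref{eq:AM}. In this
section we assume:
\begin{equation}\tag{A}\label{A}
\Phi\text{ is real analytic in a neighbourhood of $[0,1]^L$, and
$\partial_i\Phi>0$ on $[0,1]^L$ for all $i$.}
\end{equation}
Besides $\kappa$ we need the dimension of the family of preferences,
\begin{equation}\label{eq:d}
d=\max_{1\le k<L}\ \max_{h\in[0,1]^k}\
\dim\operatorname{span}\{\partial_i\Psi_k(h,\cdot):\ i\le k\}.
\end{equation}
Clearly $d\le\kappa\le L-1$, and $d=0$ if and only if $\kappa=0$.

\begin{remark}\label{rem:indep}
For $S\subset\{1,\dots,k\}$, the functions $\partial_i\Psi_k(h,\cdot)$, $i\in S$,
are linearly independent if and only if the functions $1$, $\Phi(h,\cdot)$ and
$\partial_i\Phi(h,\cdot)$, $i\in S$, are. This follows by differentiating
$\Phi=A_k+B_k\Psi_k$. Indeed, the $\partial_i\Psi_k(h,\cdot)$ vanish at both
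$\mathbf 0$ and $\mathbf 1$, whereas no nontrivial combination of $1$ and
$\Psi_k(h,\cdot)$ does. By analyticity, independence then holds on every nonempty
open subset of the cube, and so on a suitable finite subset of it.
\end{remark}

\begin{example}[\textbf{All exponents occur}]
For $0\le p\le L-1$ let
\[
\Phi(z)=\sum_{k=1}^Lz_k+\sum_{i=1}^pz_i\,z_L^{\,i+1}.
\]
Each $S_k$ is contained in $\{1,\dots,p\}$. Remark~\ref{rem:indep} with $k=L-1$
shows that $d\ge p$. Hence $d=\kappa=p$.
\end{example}

\begin{example}[\textbf{Expected utility}]\label{ex:utility}
Let $\Phi(z)=u(z_1+\dots+z_L)$, where $u$ is analytic near $[0,L]$ and $u'>0$. Each
$\Psi_k$ depends on $h$ only through $w=\sum_ih_i$. So $d\le1$, and $S_{L-1}$ is
either empty or all of $\{1,\dots,L-1\}$. If it is empty, then
$(u''/u')(w+b)=\partial_b^2\Psi_{L-1}/\partial_b\Psi_{L-1}$ does not depend on
$w$. Thus $u''/u'$ is constant, and $u$ is linear or exponential up to an affine
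transformation. For every other $u$ we have $\kappa=L-1$ and $d=1$.
\end{example}

\subsection{Exact dual representations}

This subsection shows that the savings in Proposition~\ref{prop:upper} are the
only ones available, up to a factor depending on $L$.

\begin{theorem}[\textbf{Growth in the horizon}]\label{thm:exact}
Assume \eqref{A}, and let $\kappa\ge1$ be given by \eqref{eq:kappa}. Then, for all
$T\ge1$,
\[
\Big\lfloor\frac{T-1}{\kappa}\Big\rfloor^{\kappa}-1\ \le\ m_\Phi(T,0)\ \le\ LT^\kappa .
\]
\end{theorem}

We need a change of variables. Let $G$ be analytic near an interior point $h^0$,
with $\partial_iG(h^0)>0$ for $i\in S$. For small $u\in\R^S$ put
\begin{equation}\label{eq:coords}
\tilde h_i(u)=h^0_i+u_i-\frac{\partial_i^2G(h^0)}{2\,\partial_iG(h^0)}\,u_i^2
\quad(i\in S),\qquad \tilde h_i(u)=h^0_i\quad(i\notin S).
\end{equation}
The pure second derivatives of $G\circ\tilde h$ vanish at $0$. So its second order
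Taylor polynomial $F$ is multi-affine, and
\begin{equation}\label{eq:taylor}
G(\tilde h(u))=F(u)+O(|u|^3).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we may assume
that $n=\lfloor(T-1)/\kappa\rfloor\ge1$. Choose $k$ such that $S=S_k$ has $\kappa$
elements.

\emph{Step 1: a decision which depends on all prices in $S$.} The product
$\prod_{i\in S}\partial_i\Psi_k$ is a nonzero analytic function. So there is an
interior $h^0$ with $\partial_i\Psi_k(h^0,\cdot)\not\equiv0$ for all $i\in S$. Take
any interior $b^*$. By Remark~\ref{rem:indep} we can choose $\cB$ such that each
triple $1,\phi,\partial_i\Phi(h^0,\cdot)$ is independent on $\cB$. For each
$i\in S$ there is then $g\in\cD$ with $g(h^0)=0\ne\partial_ig(h^0)$. Add a small
generic combination of these functions to $D$. The function $x=D/f$ then satisfies
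\[
x(h^0)=0,\qquad \nu_i:=\partial_ix(h^0)\ne0\quad\text{for all }i\in S .
\]
As before, \eqref{eq:v1} is the value of an offer for $|t|\le\rho$. We still have
to choose the law of $t$.

\emph{Step 2: the grid.} Put $\lambda(y)=\sum_{i\in S}\nu_iy_i$. Choose sets
$\Gamma_i\subset[0,1]$ with $n$ elements each such that $\lambda$ is injective on
$\overline\Gamma=\prod_{i\in S}(\Gamma_i\cup\{-1\})$. This is possible because all
$\nu_i$ are nonzero, so only finitely many nontrivial affine relations have to be
avoided. Let $\lambda_1<\dots<\lambda_N$ be the values of $\lambda$ on
$\overline\Gamma$, and fix $\lambda_0<\lambda_1$.

Apply \eqref{eq:coords} to $G=\Phi_a+fx^2$, whose gradient at $h^0$ is that of
$\Phi_a$. For small $\eta>0$ use the price map $h(y)=\tilde h(\eta y)$. The function
\[
F_\eta(y)=F(\eta y)+\eta^2f(h^0)\big(\lambda_0^2-2\lambda_0\lambda(y)\big)
\]
is multi-affine. As $\eta\downarrow0$, with the grid fixed, \eqref{eq:taylor} gives
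\[
x(h(y))=\eta\lambda(y)+O(\eta^2),\qquad
\frac{F_\eta(y)-\Phi_a(h(y))}{f(h(y))}
=\eta^2(\lambda(y)-\lambda_0)^2+O(\eta^3).
\]

\emph{Step 3: exact indifference.} Let $t=\eta\lambda_{s-1}$ with probability
$\eta q_s$ for $s=1,\dots,N$, and let $t=\rho$ with the remaining probability. In
the last case $(x(h(y))-t)^+=0$ for small $\eta$. The requirement
$\bar v\circ h=F_\eta$ on $\overline\Gamma$ is a linear system for $q$, of the form
\begin{equation}\label{eq:system}
\sum_{s=1}^N\big[(\lambda_l-\lambda_{s-1})^++O(\eta)\big]\,q_s
=(\lambda_l-\lambda_0)^2+O(\eta),\qquad l=1,\dots,N .
\end{equation}
In the limit $\eta=0$ the matrix is triangular with positive diagonal. The limiting
solution consists of the first slope and the successive slope increments of the
linear interpolant of $(\lambda-\lambda_0)^2$ at $\lambda_0,\dots,\lambda_N$. All
of these are positive. So for small $\eta$ the matrix in \eqref{eq:system} is
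invertible, the solution is positive, and $\eta\sum_sq_s<1$. This defines the
random offer.

By invertibility, the functions $t\mapsto(x(h(y))-t)^+$, $y\in\overline\Gamma$, are
linearly independent in $L^1(\pi)$. They all vanish at the atom $t=\rho$, so they
remain independent when the constant $1$ is added. Proposition~\ref{prop:test}(i)
with $\eps=0$ gives $n^\kappa+1\le m_\Phi(T,0)+2$.
\end{proof}

\subsection{Dual bounds with prescribed accuracy}

In the preceding proof the price fluctuations shrink as the horizon grows. For a
fixed accuracy the count does not grow with the horizon, and it is governed by $d$
instead of $\kappa$.

\begin{theorem}[\textbf{Growth in the accuracy}]\label{thm:approx}
Assume \eqref{A}, and let $d\ge1$ be given by \eqref{eq:d}. There are constants
$c,C>0$, depending only on $\Phi$, such that for all small $\eps>0$,
\[
c\,\eps^{-(d+1)/4}\ \le\ m_\Phi(\eps)\ \le\
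C\,\eps^{-d/2}\big(\log(1/\eps)\big)^{2+d/2}.
\]
\end{theorem}

For the lower bound, indifference has to hold on a whole neighbourhood and not only
on a grid. The next result provides the law of the offer. Integrals in $s$ run over
$[-\rho,\rho]^{d-1}$, and we put
\[
q_0(x)=\tfrac12\big(x_1+\tfrac\rho2\big)+\tfrac12\int(x_1+s\cdot x')^2\,ds .
\]

\begin{proposition}\label{prop:mixture}
Let $q$ be analytic near $0\in\R^d$ with $q=q_0+O(|x|^3)$. There are
$\eta\in(0,\rho)$ and a probability $\pi$ on $[-\rho,\rho]^d$ such that
$\int r_x\,d\pi=q(x)$ for all $x$ near $0$, and $\pi$ dominates one half of
Lebesgue measure on $[-\rho,\rho]^{d-1}\times[-\eta,\eta]$.
\end{proposition}

\begin{proof}
Let $p_l(z)=\sum_ip_{l,i}z^i$ be the orthonormal Legendre polynomials on
$[-\rho,\rho]$. Their coefficients and supremum norms grow at most exponentially in
$l$. For $n\ge1$ and $i,i'\le n$, the function $w_{n,i}=\sum_{l\le n}p_{l,i}\,p_l$
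satisfies $|w_{n,i}|\le C^n$ and $\int w_{n,i}(z)z^{i'}dz=\mathbf 1_{\{i=i'\}}$.
The multinomial theorem gives, for each multi-index $\alpha$ of order $n$,
\[
x^\alpha=\binom n\alpha^{-1}\int\prod_{l=2}^dw_{n,\alpha_l}(s_l)\,
(x_1+s\cdot x')^n\,ds,\qquad s=(s_2,\dots,s_d).
\]
Insert this into the Taylor series of $q-q_0$. For $x$ near $0$ we obtain
\[
q(x)=\tfrac12\big(x_1+\tfrac\rho2\big)+\int Q_s(x_1+s\cdot x')\,ds,\qquad
Q_s(z)=\frac{z^2}2+\sum_{n\ge3}c_n(s)z^n,\qquad |c_n(s)|\le C^n .
\]
For small $\eta$ we have $\frac12\le Q_s''\le\frac32$ on $[-\eta,\eta]$. Taylor's
formula at $-\eta$ shows that, for $x$ near $0$,
\[
q(x)=\int\!\!\int_{-\eta}^{\eta}r_x(s,t)\,Q_s''(t)\,dt\,ds
+\tfrac12\big(x_1+\tfrac\rho2\big)+\ell(x),
\]
where $\ell$ is affine with coefficients $O(\eta)$. The last two terms equal
$p^*(x_1+s^*\cdot x'-t^*)$ with $p^*=\frac12+O(\eta)$, $s^*=O(\eta)$ and
$t^*=-\frac\rho2+O(\eta)$. Near $x=0$ this is $p^*r_x(s^*,t^*)$.

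Let $\pi$ consist of the density $Q_s''(t)$ on $\{|t|\le\eta\}$, which has mass
$O(\eta)$, an atom of mass $p^*$ at $(s^*,t^*)$, and the remaining mass at
$(0,\rho)$. The last atom contributes nothing, since $r_x(0,\rho)=0$ for $x$
near $0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:approx}]
Choose $k$, an interior point $h^0$ and a set $S$ of $d$ indices such that the
$\partial_i\Psi_k(h^0,\cdot)$, $i\in S$, are independent. Keep the other coordinates
of $h$ fixed. Take any interior $b^*$. By Remark~\ref{rem:indep} we can choose $\cB$
so that $g\mapsto(g(h^0),(\partial_ig(h^0))_{i\in S})$ maps $\cD$ onto $\R^{1+d}$.
After perturbing $D$, we can therefore find $g_2,\dots,g_d\in\cD$ such that
\[
x=(D,g_2,\dots,g_d)/f
\]
vanishes at $h^0$ and is a local analytic diffeomorphism in $(h_i)_{i\in S}$. By
\eqref{eq:offers}, for small $\rho$ and all $(s,t)\in[-\rho,\rho]^d$ there is an
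offer with value
\[
v(h;s,t)=\Phi_a(h)+f(h)\,r_{x(h)}(s,t).
\]

Put $G=\Phi_a+f\,q_0(x)$. Its gradient at $h^0$ is that of
$\frac12\Phi_a+\frac12(\Phi_\mu+\frac\rho2f)$. This function is an average of
functions $\Phi_b$, so its partial derivatives are positive. Let $\tilde h$ and $F$
be as in \eqref{eq:coords} and \eqref{eq:taylor}. The map
$u\mapsto x(\tilde h(u))$ is a local analytic diffeomorphism. Hence the identity
\[
F(u)=\Phi_a(\tilde h(u))+f(\tilde h(u))\,q\big(x(\tilde h(u))\big)
\]
defines an analytic function $q=q_0+O(|x|^3)$.

Let $(s,t)$ have the law $\pi$ of Proposition~\ref{prop:mixture}. Then
$\bar v\circ\tilde h=F$ near $0$. For a small fixed $\beta>0$, the price map
$h(y)=\tilde h(\beta y)$ satisfies the assumption of
Proposition~\ref{prop:test}(ii), and $\cU=x(h((0,1)^S))$ satisfies that of
Proposition~\ref{prop:ridge}. The first gives a space $\cV$ of dimension at most
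$m_\Phi(\eps)+2$ which is within $C\eps$ of every $r_x$, $x\in\cU$, in $L^1(\pi)$.
Since $\pi$ dominates half of Lebesgue measure on $\Theta$, the same holds in
$L^1(\Theta)$ after restriction, with $2C$ in place of $C$. The second then gives
the bound.
\end{proof}

We turn to the upper bound. A fixed grid of past prices does not suffice for our
rate, because the Snell envelopes have kinks. The grid has to follow the kinks, and
the errors caused by changing it must not add up over the dates. We achieve this by
approximating the Snell envelope with a \emph{concave} functional of itself, so that
the errors telescope.

\begin{proposition}\label{prop:concave}
Let $d\ge1$, $K\ge1$ and $0<\alpha\le\frac12$. There are a finite set
$N\subset[0,1]^d$ and a continuous function $c(x,\lambda)$ of $x\in[0,1]^d$ and of
probability vectors $\lambda$ on $N$, such that
\[
R_x(w)=\min_\lambda\Big\{\sum_{z\in N}\lambda_zw(z)+c(x,\lambda)\Big\}
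\]
has the following properties for every convex $K$-Lipschitz function $w$ on
$[0,1]^d$.

\textbf{(i)} $w(x)\le R_x(w)\le w(x)+C\alpha\log(1/\alpha)$ for all $x$.

\textbf{(ii)} All minimizers $\lambda$, for all $x$, are supported in one set
$N(w)$. This set depends measurably on $w$ and has at most
$C\alpha^{-d/2}\log^2(1/\alpha)$ elements.

\noindent Here $C$ depends only on $d$ and $K$.
\end{proposition}

\begin{proof}
Let $n$ be the least multiple of $2d$ with $2^{-n/(2d)}\le\alpha$. We first find
disjoint finite sets $N_0,\dots,N_n\subset[0,1]^d$, with $|N_0|=1$, such that
\begin{itemize}
\item[(a)] every point of the cube is within $\sqrt d\,\alpha$ of $N_n$;
\item[(b)] for $l\ge1$, the convex hull of any subset of $N_l$ with more than $Cn$
elements meets $N_{l-1}$.
\end{itemize}
Let $N_l$ consist of $2^l$ uniform random points, all independent. Divide the cube
into $2^{n/2}$ congruent subcubes. The probability that $N_n$ misses one of them is
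at most $2^{n/2}\exp(-2^{n/2})\le1/e$. Outside this event (a) holds.

Suppose that the convex hull of a set $A\subset N_l$ with $s+d+1$ points misses
$N_{l-1}$. Let $\Delta$ be a simplex of largest volume $V$ with vertices in $A$.
Almost surely $V>0$. By Cramer's rule, the points of $A$ have barycentric
coordinates in $[-1,1]$. So they lie in a parallelotope $\Delta^*$, determined by
the vertices, of volume $c_dV$ with $c_d=2^dd!$.

Now fix $d+1$ indices in $N_l$ and condition on the positions of these points. The
probability that their simplex $\Delta$ misses $N_{l-1}$ is at most
$\exp(-2^{l-1}V)$. Let $\zeta$ be the number of other points of $N_l$ in
$\Delta^*$, and put $\vartheta=1/(2c_d)$. Then
$\E(1+\vartheta)^\zeta\le\exp(2^{l-1}V)$. By independence and Markov's inequality,
the probability that $\Delta$ misses $N_{l-1}$ and $\zeta\ge s$ is at most
$(1+\vartheta)^{-s}$. There are at most $n2^{n(d+1)}$ choices of level and indices.
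If $s$ is a large constant multiple of $n$, then (b) fails with probability less
than $1/2$. So the required sets exist.

Let $N=\bigcup_lN_l$, write $l(z)=l$ for $z\in N_l$, and put
\[
c(x,\lambda)=\alpha\sum_z\lambda_zl(z)+K\Big|x-\sum_z\lambda_zz\Big| .
\]
The first inequality in (i) follows from Jensen's inequality and the Lipschitz
bound. For the second, take the point mass at a point given by (a).

For (ii), let $N(w)$ be the set of points of $N$ which minimize
$w(z)+\alpha l(z)-p\cdot z$ over $z\in N$ for some $|p|\le K$. For fixed $z$,
membership is a closed condition on $w$. Write $K|y|=\max_{|p|\le K}p\cdot y$ and
apply the minimax theorem. Every minimizer $\lambda$ belongs to a saddle point
$(\lambda,p)$, so it is supported in $N(w)$.

Choose a slope $p_z$ for each $z\in N(w)$. The points $z+p_z$ lie in a bounded set,
which we divide into at most $C\alpha^{-d/2}$ cells of diameter at most
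$\sqrt\alpha$. Let $A$ consist of the points of $N(w)$ with a given level $l\ge1$
and a given cell, and fix $z\in A$. For $z'\in A$ we have
$w(z')-p_{z'}\cdot z'\le w(z)-p_{z'}\cdot z$. Therefore
\[
\big[w(z')-p_z\cdot z'\big]-\big[w(z)-p_z\cdot z\big]
\le(p_{z'}-p_z)\cdot(z'-z)\le\tfrac14\big|(z'+p_{z'})-(z+p_z)\big|^2\le\tfrac\alpha4 .
\]
By convexity, the left side is at most $\alpha/4$ for every $z'$ in the convex hull
of $A$. If this hull contained a point of $N_{l-1}$, that point would be strictly
better than $z$ for the slope $p_z$. So $|A|\le Cn$ by (b). Summing over levels and
cells gives (ii).
\end{proof}

It remains to describe the preferences by $d$ parameters. We use two facts about the
o-minimal structure $\R_{\rm an}$, which is generated by analytic functions
restricted to compact cubes. A definable set is a finite union of $C^1$ cells
\citep{DM}. A bounded definable set of dimension $p$ is the union of the images of
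finitely many $C^2$ maps on $(0,1)^p$ with bounded first and second derivatives
\citep[Theorem~2.3]{PW}.

\begin{proposition}\label{prop:charts}
Assume \eqref{A} and $d\ge1$, and let $1\le k<L$. There are finitely many
continuous maps $\gamma:[0,1]^d\to[0,1]^k$ and constants $C_0,K$ with the following
properties. Every $\Psi_k(h,\cdot)$ equals $\Psi_k(\gamma(x),\cdot)$ for some pair
$(\gamma,x)$, which can be chosen as a Borel function of $h$. For all $\gamma$ and
$b$, the function $x\mapsto\Psi_k(\gamma(x),b)+C_0|x|^2$ is convex and
$K$-Lipschitz.
\end{proposition}

\begin{proof}
Call $h$ and $h'$ equivalent if $\Psi_k(h,\cdot)=\Psi_k(h',\cdot)$. This relation
is the zero set of $\int(\Psi_k(h,b)-\Psi_k(h',b))^2db$, which is analytic near
$[0,1]^{2k}$. So it is compact and definable. The set $\Sigma$ of the
lexicographically smallest elements of the classes is definable as well.

Suppose that a cell of $\Sigma$ had dimension greater than $d$. On this cell, take a
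point where the differentials of the functions $\Psi_k(\cdot,b)$ span a space of
maximal dimension $p$. Then $p\le d$ by \eqref{eq:d}. Choose $p$ of these functions
with independent differentials there. Near the point, their common level set
contains a nonconstant $C^1$ curve. By maximality of $p$, every $\Psi_k(\cdot,b)$ is
constant along this curve. This is impossible, because distinct points of $\Sigma$
are inequivalent.

So $\Sigma$ is covered by the images of finitely many $C^2$ maps on $(0,1)^d$ with
bounded derivatives, where dummy variables are added if necessary. These maps extend
continuously to the closed cube. The functions $\Psi_k(\gamma(\cdot),b)$ have
uniformly bounded first and second derivatives, which gives $C_0$ and $K$. The first
suitable $\gamma$ and the lexicographically smallest suitable $x$ form a Borel
selection.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approx}]
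Consider any market. We keep the term $k=0$ of \eqref{eq:doob}, which uses one
martingale, and replace the other terms. Fix $1\le k<L$ and one of the maps
$\gamma$, and put
\[
w_t(x)=W^k_t(\gamma(x))+C_0|x|^2,\qquad \bar w_t=\E_tw_{t+1}\le w_t .
\]
Conditional expectations and essential suprema preserve convexity and the Lipschitz
bound. So $w_t$ and $\bar w_t$ are almost surely convex and $K$-Lipschitz. Apply
Proposition~\ref{prop:concave}, and let $\lambda_t(x)$ be a minimizer for
$R_x(\bar w_t)$, chosen measurably in $(x,\bar w_t)$.

Given $j$, let $(\gamma,x)$ be the pair selected for $h=\bz^k_j$. The new $k$th term
of the penalty is
\[
P^k_j=B_k(h)\sum_{t=j_k}^{j_{k+1}-1}\ \sum_{z\in N(\bar w_t)}
\lambda_t(x)_z\,\big(w_{t+1}(z)-\bar w_t(z)\big).
\]
The set $N(\bar w_t)$ is $\cF_t$-measurable and does not depend on $x$. List its
points in a fixed order, and let the $i$th martingale have the increment
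$w_{t+1}(z)-\bar w_t(z)$ at the $i$th point (zero if there is none). Taking all $k$
and $\gamma$ together, we get a penalty of the form \eqref{eq:penalty} with at most
$C\alpha^{-d/2}\log^2(1/\alpha)$ martingales.

The vector $\lambda_t(x)$ is optimal for $R_x(\bar w_t)$ and feasible for
$R_x(w_{t+1})$. Also, $R_x$ is monotone. Hence
\[
\sum_z\lambda_t(x)_z\big(w_{t+1}(z)-\bar w_t(z)\big)
\ge R_x(w_{t+1})-R_x(\bar w_t)\ge R_x(w_{t+1})-R_x(w_t).
\]
The right side telescopes. Proposition~\ref{prop:concave}(i) now gives
\[
P^k_j\ge B_k(h)\big(w_{j_{k+1}}(x)-w_{j_k}(x)-C\alpha\log(1/\alpha)\big)
\ge Y^k_{j_{k+1}}(h)-Y^k_{j_k}(h)-C'\alpha\log(1/\alpha).
\]
By \eqref{eq:tele}, almost surely
$\max_j(X_j-P_j)\le Y^*+LC'\alpha\log(1/\alpha)$. The constants depend neither on
the market nor on $T$. Taking $\alpha$ to be a small constant multiple of
$\eps/\log(1/\eps)$ completes the proof.
\end{proof}

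\section{An example: swing options under expected utility}\label{sec:swing}

Let $u$ be analytic near $[0,L]$ with $u'>0$, and suppose that $u''/u'$ is not
constant. Examples are $u(w)=\log(1+w)$ and $u(w)=(1+w)^p$ with $0<p<1$. For
$\Phi(z)=u(z_1+\dots+z_L)$, Example~\ref{ex:utility} and
Theorems~\ref{thm:exact} and~\ref{thm:approx} give
\[
m_\Phi(T,0)\asymp T^{L-1}\quad(T\to\infty),\qquad
m_\Phi(\eps)=\eps^{-1/2+o(1)}\quad(\eps\to0).
\]
So the general representation of \citet{BSZ} already has the smallest possible order
for these payoffs.

So far each right had its own price process. We finally show that the lower bound
for exact representations persists in the setting of \citet[Example~7]{BSZ}. There
is a single adapted process $Z$ with values in $[0,1]$, and $T$ is the cemetery time
with $Z_T=0$. The volume is one and the refraction period is $\delta$. Thus
\[
X_j=u\Big(\sum_{k=1}^LZ_{j_k}\Big),
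\]
and both the strategies and the pathwise maximum are restricted to dates with
$j_{k+1}\ge(j_k+\delta)\wedge T$.

\begin{corollary}\label{cor:swing}
Let $u$ be analytic near $[0,L]$ with $u'>0$, let $\delta\ge2$, and let
$T\ge2L\delta$.

\textbf{(i)} If $u''/u'$ is constant, every market has a penalty with $L\delta$
martingales and gap zero.

\textbf{(ii)} Otherwise there is a market on a finite probability space in which
every penalty with gap zero has at least $\delta^{L-1}-1$ martingales.
\end{corollary}

\begin{proof}
(i) Up to an affine transformation, $u$ is linear or exponential, and we count the
martingales in \citet[Theorem~11]{BSZ}. With $l$ rights left and last exercise at
date $s\le t$, that theorem uses a weighted increment of the martingale
$M^l_t-\E_tA^l_{(s+\delta)\wedge T}$. Here $M^l$ and $A^l$ are the martingale and
predictable parts of an auxiliary Snell envelope, and before the first exercise only
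$M^L$ is needed. The second term changes from $t$ to $t+1$ only if
$s+\delta\ge t+2$. So at most $\delta$ different increments occur for each $l$ and
$t$. Concatenating them over the dates gives $L\delta$ martingales.

(ii) Use the construction in the proof of Theorem~\ref{thm:exact} with
$k=\kappa=L-1$ and $n=\delta$. In the test market, move window $i$ so that it starts
at date $2(i-1)\delta$, and reveal $\theta$ at the start of the last window. Let
$Z=Z^i$ in window $i$, and let $Z=0$ elsewhere.

An admissible strategy exercises at most once in each window, and every choice of one
date per window is admissible. Given a strategy, exercise in each window when it
does, or at the last date of the window if it does not. This defines a strategy whose
sum of prices is at least as large. So it suffices to consider strategies which use
right $i$ in window $i$. The rest of the proof of Proposition~\ref{prop:test} applies
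unchanged, with $t_0=2(L-1)\delta-1$. It gives $\delta^{L-1}+1\le m+2$ for every
penalty with $m$ martingales and gap zero.
\end{proof}

Already for $\delta=2$ and $T=4L$, the count thus changes from at most $2L$ for
exponential utility to at least $2^{L-1}-1$ for the logarithmic and power utilities
above.

\end{document}
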